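# A SQUARE-ROOT LAW FOR PLAUSIBLE OPTIMA OF WELL-CONDITIONED CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Convexity allows solutions to be screened out without being simulated. We establish a limit on such screening when it uses only convexity and function values at $K$ solutions. For every smooth, strongly convex objective on $\Re^d$ with condition number $\kappa=o(\sqrt K/\log^7K)$, and every choice of the $K$ solutions, an affine subspace through the optimum of codimension at most $(1+o(1))\sqrt{2K}$ remains plausibly optimal, even without noise. When $K\le d^2/2$, an experiment tailored to the objective attains this codimension. We also give a bound for arbitrary $\kappa$, and examples showing that its dependence on $\kappa$ is optimal up to logarithmic factors. In particular, every objective with $\kappa=o(d^2/\log^7d)$ needs $(1/2-o(1))d^2$ simulated solutions before the plausible optima are bounded, while $O(d)$ solutions suffice for some objectives with $\kappa=O(d^2)$.

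## 1 INTRODUCTION

A screening procedure returns a subset of the feasible solutions that contains the optimum with a stated confidence. Plumlee and Nelson (2018) showed how to form such a subset after simulating only a few solutions: keep a solution if some function with the known structure, such as convexity, fits the outputs and is minimized there. As replications accumulate, these *plausible optima* approach a set $\mathscr S_o$ determined by the true means at the simulated solutions. Their consistency guarantee is stated in terms of the largest optimality gap $\varepsilon_o$ in $\mathscr S_o$, and their Remark 2 leaves its size open when the experiment is not exhaustive.

This article asks how small $\mathscr S_o$ can be made under convexity with $K$ simulated solutions. For a well-conditioned objective, we show that any $K$ values can be reproduced exactly by a convex function of only about $\sqrt{2K}$ linear combinations of the decision variables. One can move arbitrarily far from the optimum in all remaining directions without being screened out. This holds for each such objective, even if the experiment is designed with full knowledge of it.

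Plausible screening has been generalized by Eckman et al. (2022), extended to gradient estimators by Eckman et al. (2021), and surveyed by Zhao et al. (2025). To our knowledge, this literature contains no bound of the present kind. In derivative-free optimization, Kerger (2026) and Zhang et al. (2026) prove that order $d^2/\log d$ exact values can be necessary to find one accurate solution. Those are worst-case results built on nonsmooth functions. Ours concerns the elimination of poor solutions, and applies to functions that are easy to minimize. Bachoc et al. (2021) give function-by-function bounds for certified optimization under Lipschitz information.

The closest mathematical precedent is the rank bound of Barvinok (1995) and Pataki (1998), which yields the result for quadratic objectives. Other objectives require a low-rank matrix that satisfies some equations exactly and many more approximately. Approximate rank reduction goes back to Johnson and Lindenstrauss (1984); see also So et al. (2008). We meet both requirements with a random walk that preserves the exact equations, an idea borrowed from the rounding methods of Lovett and Meka (2015) and Bansal (2019). A sparse graph spanner reduces the number of exact equations from order $K^2$ to about $K$.

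Section 2 gives the setting, and Section 3 states the main result. Section 4 illustrates it for quadratics, and Section 5 proves it in general. Section 6 draws the statistical consequences. Section 7 contains the matching examples, and Section 8 concludes.

## 2 SETTING AND GOALS

The feasible-solution space is $\Re^d$ with the Euclidean norm; see Remark 1 for other spaces. The objective $\mu$ is $\lambda$-strongly convex and has a $\Lambda$-Lipschitz gradient. We call $\kappa=\Lambda/\lambda$ its *condition number* and denote its minimizer by $x^\star$. These properties describe the true objective only. The screening procedure knows just that $\mu$ is convex.

The experimental set is $\mathsf X=\{x_1,\dots,x_K\}$. At $x_k$ we obtain $n_k\ge2$ independent replications of $\mu(x_k)+e(x_k)$, where the error has mean zero. Solutions are simulated independently, and $\widehat\mu_k$ and $\widehat\sigma_k^2$ are the sample mean and variance. Let $\mathsf M(x_0)$ be the set of convex functions $m:\Re^d\to\Re$ that attain their minimum at $x_0$. The plausible optima of Plumlee and Nelson (2018) are

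$$\mathscr S=\Big\{x_0:\ \min_{m\in\mathsf M(x_0)}\sum_{k=1}^K\frac{n_k}{\widehat\sigma_k^2}\big(m(x_k)-\widehat\mu_k\big)^2\le\mathsf L\Big\},$$

where $\mathsf L$ is the $1-\alpha$ quantile of a sum of independent $F_{1,n_k-1}$ random variables.

Call a convex function that equals $\mu$ on $\mathsf X$ an *interpolant*. The noise-free counterpart of $\mathscr S$ and its optimality gap are

$$\mathscr S_o=\{x_0:\mathsf M(x_0)\text{ contains an interpolant}\},\qquad \varepsilon_o=\sup_{x\in\mathscr S_o}\mu(x)-\mu(x^\star).$$

Adding solutions to $\mathsf X$ can only shrink $\mathscr S_o$. We measure an experiment by the number of directions in which it confines the optimum.

**Definition 1** The *resolved dimension* $R(\mathsf X)$ is the smallest codimension of an affine subspace that passes through $x^\star$ and is contained in $\mathscr S_o$.

If $R(\mathsf X)<d$, then $\mathscr S_o$ contains a line and $\varepsilon_o=\infty$. The maximum of the tangent planes of $\mu$ at $\mathsf X\cup\{x^\star\}$ is an interpolant, which shows that $R(\mathsf X)\le K$. That bound is empty once $K\ge d$. Our goal is the correct one.

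## 3 PLAUSIBLE SUBSPACES

**Theorem 1** There is a universal constant $C$ with the following property. Let $\mu$ have condition number $\kappa$, let $\mathsf X$ be any set of $K\ge2$ solutions, and let $0<\eta\le1$. Put

$$\bar\kappa=\frac{C\kappa\log^7(K/\eta)}{\eta^6},\qquad r=\left\lceil\max\left\{(1+\eta)\sqrt{2(K+1)},\ \frac{d\bar\kappa}{d+\bar\kappa}\right\}\right\rceil. \tag{1}$$

Then there is a linear subspace $U$ of codimension at most $r$ such that:

(a) some interpolant $m$ is minimized at $x^\star$ and satisfies $m(x+u)=m(x)$ for all $x\in\Re^d$ and $u\in U$;

(b) every point of $x^\star+U$ is the unique minimizer of some interpolant.

In particular, $R(\mathsf X)\le r$.

Two ranges of the condition number deserve a separate statement.

**Corollary 1**

(a) If $K\to\infty$ and $\kappa=o(\sqrt K/\log^7K)$, then $R(\mathsf X)\le(1+o(1))\sqrt{2K}$, uniformly over $d$, $\mu$ and $\mathsf X$.

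(b) Fix $0<\eta<1/2$. If $d\to\infty$ and $\kappa=o(d^2/\log^7d)$, then for all large $d$, every experimental set with $K\le(1/2-\eta)d^2$ has $\varepsilon_o=\infty$.

*Proof of Corollary 1.* For (a), let $\eta\to0$ slowly enough that $\bar\kappa\le\sqrt{2K}$, and note that $d\bar\kappa/(d+\bar\kappa)\le\bar\kappa$. For (b), the first term in (1) is eventually at most $d-1$ because $(1+\eta)^2(1-2\eta)<1$. So is the second, because eventually $\bar\kappa\le d(d-1)$. □

## 4 ILLUSTRATION

Suppose $\mu(x)=x^\top Hx/2$ with $H$ positive definite. Barvinok (1995) and Pataki (1998) showed that if $K$ linear equations have a positive semidefinite solution, then they have one whose rank $r$ satisfies $r(r+1)/2\le K$. Apply this to the equations

$$x_k^\top Bx_k=x_k^\top Hx_k,\qquad k=1,\dots,K.$$

The function $x^\top Bx/2$ is an interpolant, and it is minimized on the entire kernel of $B$. Hence $R(\mathsf X)<\sqrt{2K}$. With 100 decision variables and 1,000 simulated solutions, a subspace of dimension at least 56 survives wherever the solutions are placed.

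For other objectives there may be no convex quadratic interpolant. One must instead find subgradients $g_k$ satisfying the $K(K-1)$ inequalities

$$g_k^\top(x_l-x_k)\le\mu(x_l)-\mu(x_k),\qquad k\ne l. \tag{2}$$

We will take $g_k=B\nabla\mu(x_k)$ for a low-rank matrix $B$. A random projection alone does not suffice: for nearby solutions its error is of first order in their distance, while the slack in (2) is of second order. We therefore cancel the first-order error exactly along a sparse set of pairs, and connect all other pairs by short paths.

## 5 RANK REDUCTION AND INTERPOLATION

### 5.1 Rank Reduction

The first lemma finds a matrix that is large in operator norm but small on prescribed vectors. Symmetric matrices carry the Frobenius inner product.

**Lemma 1** Let $q\ge2$ and $0<\eta\le1$. Let $\mathscr Q$ be a linear space of symmetric $q\times q$ matrices of trace zero, with $\dim\mathscr Q\ge\eta q^2/4$. For any $b_1,\dots,b_J\in\Re^q$ there is an $A\in\mathscr Q$ with $\|A\|_{\rm op}=1$ and

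$$|b_j^\top Ab_j|\le\frac cq\|b_j\|^2\ \text{ for all }j,\qquad\text{where } c=\frac{64}{\eta}\log\frac{200J}{\eta}.$$

*Proof of Lemma 1.* We may assume the $b_j$ are unit vectors. Let $P$ be the orthogonal projection onto $\mathscr Q$, let $w$ be standard normal in $\Re^q$, and put $A_w=P(ww^\top)$. Write $\omega=w/\|w\|$ and $Y=\|P(\omega\omega^\top)\|_F^2$. Then $Y\in[0,1]$ is independent of $\|w\|$, and

$$\|A_w\|_{\rm op}\ge\omega^\top A_w\omega=\|w\|^2Y.$$

If $\{E_i\}$ is an orthonormal basis of $\mathscr Q$, then $\mathbb E(w^\top E_iw)^2=2$ because $E_i$ has trace zero. Thus

$$q(q+2)\,\mathbb EY=\mathbb E\|A_w\|_F^2=2\dim\mathscr Q.$$

This gives $\mathbb EY\ge\eta/4$, and hence $\mathbb P(Y\ge\eta/8)\ge\eta/8$. The Paley–Zygmund inequality gives $\mathbb P(\|w\|^2\ge q/2)\ge1/8$. Therefore

$$\mathbb P\big(\|A_w\|_{\rm op}\ge\eta q/16\big)\ge\eta/64. \tag{3}$$

Next, $b_j^\top A_wb_j=w^\top P(b_jb_j^\top)w$. The eigenvalues $\beta_i$ of $P(b_jb_j^\top)$ satisfy $\sum\beta_i=0$ and $\sum\beta_i^2\le1$. Since $e^{-y}(1-2y)^{-1/2}\le e^{2y^2}$ for $|y|\le1/4$, we obtain

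$$\mathbb E\exp(\pm b_j^\top A_wb_j/4)\le e^{1/8},\qquad\text{so}\qquad \mathbb P(|b_j^\top A_wb_j|>s)\le3e^{-s/4}.$$

For $s=4\log(200J/\eta)$, the union of these $J$ events has probability at most $3\eta/200<\eta/64$. Some $w$ therefore lies in the event in (3) and in none of them. Take $A=A_w/\|A_w\|_{\rm op}$. □

Repeating this step with random signs lowers the rank while the errors largely cancel.

**Lemma 2** Let $1\le r<d$ be integers and let $\eta,\delta\in(0,1]$. Let $C_1,\dots,C_n$ be symmetric $d\times d$ matrices and let $a_1,\dots,a_J\in\Re^d$. Suppose

$$n\le\frac{r^2}{2(1+\eta)}\qquad\text{and}\qquad\frac1r-\frac1d\le\frac{\delta^2\eta^2}{2^{18}\log^3(200J/\eta)}. \tag{4}$$

Then there is a positive semidefinite $B$ of rank at most $r$ with

$$\operatorname{tr}\big(C_l(B-I)\big)=0\ \text{ for all }l,\qquad |a_j^\top(B-I)a_j|\le\delta\|a_j\|^2\ \text{ for all }j.$$

*Proof of Lemma 2.* We may assume the $a_j$ are unit vectors. We construct random positive semidefinite matrices $B_0=I,B_1,\dots$. Let $q_i$ be the rank of $B_i$ and let $Z_{j,i}=a_j^\top(B_i-I)a_j$. We stop at the first time $T$ at which $q_T\le r$ or $\max_j|Z_{j,T}|>\delta$.

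For $i<T$, write $B_i=VV^\top$ with $V$ of size $d\times q_i$. Let $\mathscr Q$ consist of the symmetric $A$ with $\operatorname{tr}A=0$ and $\operatorname{tr}(V^\top C_lVA)=0$ for all $l$. Since $q_i>r$,

$$\dim\mathscr Q\ge\frac{q_i(q_i+1)}2-1-n\ge\frac{q_i^2}2-\frac{q_i^2}{2(1+\eta)}\ge\frac{\eta q_i^2}4.$$

Take $A$ from Lemma 1 for the vectors $b_j=V^\top a_j$, which satisfy $\|b_j\|^2=1+Z_{j,i}\le2$. With an independent fair sign, set

$$B_{i+1}=V(I\pm A)V^\top.$$

This step preserves positive semidefiniteness and the $n$ equations. The rank cannot increase. Because $\|A\|_{\rm op}=1$, it decreases for at least one of the two signs. The expected number of steps taken at any one rank is therefore at most 2.

It follows that $T$ is almost surely finite, and that $\Sigma_i=\sum_{i'<i}(2c/q_{i'})^2$ satisfies

$$\mathbb E\Sigma_T\le8c^2\sum_{q=r+1}^dq^{-2}\le\frac v4,\qquad\text{where } v=32c^2\Big(\frac1r-\frac1d\Big).$$

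By Markov's inequality, $\mathbb P(\Sigma_T>v)\le1/4$.

Given the past, $Z_{j,i+1}-Z_{j,i}$ is a fair sign times a number of magnitude at most $2c/q_i$. Since $\cosh y\le e^{y^2/2}$, the process $\exp(\theta Z_{j,i}-\theta^2\Sigma_i/2)$, stopped at $T$, is a nonnegative supermartingale for every real $\theta$. Its expectation at $T$ is at most 1. Taking $\theta=\pm\delta/v$ gives

$$\mathbb P\big(|Z_{j,T}|>\delta,\ \Sigma_T\le v\big)\le2e^{-\delta^2/(2v)}\le\frac1{2J},$$

where the last step holds because (4) implies $\delta^2\ge2v\log(4J)$.

With probability at least $1/4$, then, $\max_j|Z_{j,T}|\le\delta$. On that event the walk stopped because $q_T\le r$, and we take $B=B_T$. □

### 5.2 Interpolation

We use two published facts about graphs.

- For any finite metric space and integer $h\ge1$, there is a graph on its points with no cycle of $2h$ or fewer edges, in which every pair is joined by a path of length at most $2h-1$ times their distance (Althöfer et al. 1993). Such a graph is called a *spanner*.
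- A graph with no such cycles and average degree $\bar D\ge2$ has at least $1+\bar D\sum_{i=0}^{h-1}(\bar D-1)^i\ge(\bar D-1)^h$ vertices (Alon et al. 2002).

Together they show that a spanner on $p$ points has at most $p(1+p^{1/h})/2$ edges.

*Proof of Theorem 1.* If $r\ge d$, take $U=\{0\}$ and $m=\mu$. Assume $r<d$. Add $x^\star$ to $\mathsf X$ if it is absent, so there are at most $K+1$ points. Multiplying $\mu$ by a positive constant, we may assume $\lambda=\kappa^{-1/2}$ and $\Lambda=\kappa^{1/2}$.

Write $\gamma_k=\nabla\mu(x_k)$ and define the metric

$$\rho(k,l)=\max\{\|x_k-x_l\|,\|\gamma_k-\gamma_l\|\}.$$

Strong convexity and smoothness (Nesterov 2004, Theorem 2.1.5) give

$$\mu(x_l)-\mu(x_k)-\gamma_k^\top(x_l-x_k)\ge\max\Big\{\frac\lambda2\|x_l-x_k\|^2,\frac{\|\gamma_l-\gamma_k\|^2}{2\Lambda}\Big\}=\frac{\rho(k,l)^2}{2\sqrt\kappa}. \tag{5}$$

*Choice of $B$.* Take a spanner for $\rho$ with $h=\lceil\eta^{-1}\log(K+1)\rceil$, and put $t=2h-1$. Its number of edges satisfies

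$$n\le\frac{(K+1)(1+e^\eta)}2\le(1+\eta)(K+1)\le\frac{r^2}{2(1+\eta)}.$$

For each edge $\{k,l\}$ we impose one linear equation on the symmetric matrix $B$:

$$(\gamma_k+\gamma_l)^\top(B-I)(x_l-x_k)=0. \tag{6}$$

Let $\Delta x_e$ and $\Delta\gamma_e$ be the increments along an edge $e$. Both are nonzero. As the vectors $a_j$, take

$$\frac{\Delta\gamma_e}{\|\Delta\gamma_e\|}\pm\frac{\Delta x_f}{\|\Delta x_f\|}$$

over all ordered pairs of edges $(e,f)$, including $e=f$. Thus $J=2n^2$. Set $\delta=1/(2t^2\sqrt\kappa)$.

We have $t=O(\eta^{-1}\log(K/\eta))$ and $\log(200J/\eta)=O(\log(K/\eta))$, with universal constants. Also, (1) gives $1/r-1/d\le1/\bar\kappa$. Hence (4) holds when $C$ is large enough. Lemma 2 provides a positive semidefinite $B$ of rank at most $r$ that satisfies (6). By polarization,

$$|\Delta\gamma_e^\top(B-I)\Delta x_f|\le\delta\|\Delta\gamma_e\|\|\Delta x_f\|\qquad\text{for all edges }e,f. \tag{7}$$

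*Verification of (2).* Fix $k\ne l$. Take a spanner path $k=k_0,k_1,\dots,k_p=l$ whose edge lengths $\rho_1,\dots,\rho_p$ sum to at most $t\rho(k,l)$. Let $\Delta x_i$ and $\Delta\gamma_i$ be the increments along its $i$th edge. Then

$$\gamma_k=\frac{\gamma_{k_{i-1}}+\gamma_{k_i}}2-\frac{\Delta\gamma_i}2-\sum_{j<i}\Delta\gamma_j.$$

Take the inner product with $(B-I)\Delta x_i$. The first term vanishes by (6), and (7) bounds the others. Summing over $i$,

$$|\gamma_k^\top(B-I)(x_l-x_k)|\le\delta\sum_i\rho_i\Big(\frac{\rho_i}2+\sum_{j<i}\rho_j\Big)=\frac\delta2\Big(\sum_i\rho_i\Big)^2\le\frac{\rho(k,l)^2}{4\sqrt\kappa}.$$

Comparing with (5), the vectors $g_k=B\gamma_k$ satisfy every inequality in (2) strictly.

*The interpolants.* Let $U=\ker B$ and

$$m(x)=\max_k\{\mu(x_k)+g_k^\top(x-x_k)\}.$$

By (2), $m$ equals $\mu$ at every $x_k$. Each $g_k$ is orthogonal to $U$, so $m$ is unchanged by translations in $U$. The affine piece belonging to $x^\star$ is the constant $\mu(x^\star)$, so $x^\star$ minimizes $m$. This proves (a).

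For (b), the point $x^\star$ is the unique minimizer of $\mu$ itself. Let $x_0=x^\star+u$ with $0\ne u\in U$. By strictness, the vectors $g_k'=g_k-\zeta u$ satisfy (2) for some $\zeta>0$. Put

$$\ell_k(x)=\mu(x_k)+g_k'^\top(x-x_k),\qquad \beta=-\max_kg_k'^\top(x_0-x^\star).$$

Here $\beta=\zeta\|u\|^2>0$. Since $\ell_k(x^\star)\le\mu(x^\star)$, we have $\ell_k(x_0)\le\mu(x^\star)-\beta$ for all $k$. Consider the convex function

$$x\mapsto\max\Big\{\max_k\ell_k(x),\ \mu(x^\star)-\beta+\frac{\beta\|x-x_0\|}{\max_k\|x_k-x_0\|}\Big\}. \tag{8}$$

Its last term is at most $\mu(x^\star)$ at every $x_k$, so it is an interpolant. It equals $\mu(x^\star)-\beta$ at $x_0$ and is larger everywhere else. □

## 6 CONFIDENCE AND CONSISTENCY

Neither more replications nor a different analysis of the same experiment can remove the subspace in Theorem 1.

**Theorem 2** Fix $\mu$ and $\mathsf X$, and let $U$ be as in Theorem 1.

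(a) If the outputs are normally distributed, then $\mathbb P(x^\star+U\subseteq\mathscr S)\ge1-\alpha$ for all $n_1,\dots,n_K\ge2$.

(b) Fix any distribution for the errors. Suppose a subset $\mathsf S$ is computed from outputs at $\mathsf X$, and contains the optimum with probability at least $1-\alpha$ for every convex objective with a unique optimum. Then, under $\mu$, we have $\mathbb P(x_0\in\mathsf S)\ge1-\alpha$ for every $x_0\in x^\star+U$.

*Proof of Theorem 2.* For (a) we use the argument for Theorem 1 of Plumlee and Nelson (2018). The event

$$\sum_k\frac{n_k}{\widehat\sigma_k^2}(\mu(x_k)-\widehat\mu_k)^2\le\mathsf L$$

has probability $1-\alpha$. Every interpolant has the same discrepancy as $\mu$, so $\mathscr S_o\subseteq\mathscr S$ on this event.

For (b), take an interpolant whose unique minimizer is $x_0$. The outputs have the same distribution under this interpolant as under $\mu$, and under the interpolant $x_0$ is retained with probability at least $1-\alpha$. □

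Part (a) also applies, conditionally, when $\mathsf X$ is chosen by an arbitrary pilot search and then simulated afresh.

**Remark 1** Suppose the objective is the restriction of $\mu$ to a feasible space $\mathscr X$ that contains $\mathsf X$ and $x^\star$. Restricting the interpolants shows that all of $(x^\star+U)\cap\mathscr X$ is plausible. Now let $r<d$. If $\mathscr X$ is compact, then $\varepsilon_o\ge\min_{\partial\mathscr X}\mu-\mu(x^\star)$. If $\mathscr X=\mathbb Z^d$, then $\varepsilon_o=\infty$. Indeed, with the $g_k'$ held fixed, construction (8) needs only $\beta>0$. This holds on a nonempty open cone with apex $x^\star$, which contains infinitely many integer points.

## 7 EXAMPLES

The two constructions below show that both terms in (1) are needed.

### 7.1 An Experiment That Resolves About $\sqrt{2K}$ Directions

**Theorem 3** For every $\mu$ with finite condition number and every integer $1\le r\le d$, there is an experimental set, depending on $\mu$, with $K\le r(r+9)/2+3$ and $R(\mathsf X)\ge r$. When $r=d$, its set $\mathscr S_o$ is bounded.

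Thus $K$ solutions can always resolve at least $\min\{d,\lfloor\sqrt{2K}\rfloor-5\}$ directions. The constants $\sqrt2$ and $1/2$ in Corollary 1 cannot be improved.

*Proof of Theorem 3.* We place $\mathsf X$ in an $r$-dimensional affine subspace $E$ through $x^\star$ and show that $\mathscr S_o\cap E$ is bounded. This suffices, because an affine subspace through $x^\star$ of codimension less than $r$ shares a line with $E$. Restrict all functions to $E$, and identify $E$ with $\Re^r$ so that $x^\star=0$. The gradient of $\mu$ is then a bijection of $\Re^r$ with $\|x\|\le\|\nabla\mu(x)\|/\lambda$.

Let $e_1,\dots,e_r$ be the coordinate vectors. Include the points $c_1,\dots,c_r$ defined by $\nabla\mu(c_i)=e_i$. Include also the $r+1$ vertices of a simplex that contains every $c_i$ in its interior. The inequalities (2) for these vertices bound the norm of every subgradient of every interpolant at $c_1,\dots,c_r$ by some $\Gamma\ge1$. Put

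$$\theta=\frac1{8\Gamma},\qquad\delta=\frac{\theta^r}8,$$

and include the point $c_0$ with $\nabla\mu(c_0)=-\sum_{i=1}^r\theta^ie_i$.

Let $W_0=\Re^r$ and $W_i=\operatorname{span}(e_i,\dots,e_r)$ for $i\ge1$. For each $i\ge0$, include the points $c_i+sv$, where $s=2\delta/(r\Lambda)$ and $v$ ranges over the $\dim W_i+1$ unit vertices of a centered regular simplex in $W_i$. The total number of points is at most

$$(r+1)+(r+2)+\sum_{q=1}^r(q+2)=\frac{r(r+9)}2+3.$$

Let $z$ minimize an interpolant, and let $g_i$ be a subgradient of that interpolant at $c_i$. By (2) and smoothness, $(g_i-\nabla\mu(c_i))^\top v\le\Lambda s/2$ for each vertex $v$ of the simplex in $W_i$. This simplex has inradius at least $1/r$, so the projection of $g_i-\nabla\mu(c_i)$ onto $W_i$ has norm at most $\delta$. In particular, $\|g_0\|\le1\le\Gamma$.

Optimality of $z$ gives $g_i^\top z\le g_i^\top c_i\le\Gamma/\lambda$ for every $i\ge0$. With $\tau=\Gamma/\lambda+\delta\|z\|$, it follows that

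$$z_i\le\tau+\Gamma\sum_{j<i}|z_j|\quad(1\le i\le r),\qquad-\sum_i\theta^iz_i\le\tau.$$

Since $|z_i|=2\max\{z_i,0\}-z_i$, the quantity $Z=\sum_i\theta^i|z_i|$ satisfies

$$Z\le4\theta\tau+4\Gamma\theta Z+\tau\le2\tau+Z/2.$$

Hence $\theta^r\|z\|\le Z\le4\Gamma/\lambda+\theta^r\|z\|/2$, which bounds $\|z\|$. □

### 7.2 Objectives for Which Ill-Conditioning Helps

**Theorem 4** Let $\kappa\ge256$ and $\underline\kappa=\kappa/1024$. In every dimension $d$ there are an objective with condition number at most $\kappa$ and an experimental set with $K=O(\min\{d,\kappa\})$ such that

$$R(\mathsf X)\ge\frac{d\underline\kappa}{d+\underline\kappa}.$$

If $\kappa\ge256d^2$, then $\mathscr S_o$ is bounded for this example.

*Proof of Theorem 4.* We first work in dimension $q$ with a parameter $a\ge2$. Let

$$\mu(x)=\min_y\Big\{\frac12\|y\|_\infty^2+\frac a2\|x-y\|^2\Big\}+\frac{\|x\|^2}{2aq}.$$

The first term is a Moreau envelope, so it is convex with an $a$-Lipschitz gradient. Thus $\mu$ has condition number at most $a^2q+1$, and $x^\star=0$ with $\mu(0)=0$.

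Suppose $\|x\|_\infty=1$, say $x_i=1$. Taking $y=x$ bounds the first term above by $1/2$. The inequality $\|y\|_\infty^2/2\ge1/2+(y_i-1)$ bounds it below by $1/2-1/(2a)$. The second term lies in $[0,1/(2a)]$. Therefore

$$|\mu(x)-1/2|\le\frac1{2a}\qquad\text{whenever }\|x\|_\infty=1. \tag{9}$$

Let $\xi$ be uniform on $\{-1,1\}^q$ and let $w\perp e_i$. The Paley–Zygmund inequality gives $\mathbb P(|w^\top\xi|\ge\|w\|/2)\ge3/16$. For either sign $\sigma$, the event

$$\{\xi_i=\sigma,\ w^\top\xi\ge\|w\|/2\} \tag{10}$$

therefore has probability at least $3/64$. Each such event is the intersection of $\{-1,1\}^q$ with a halfspace, as one sees by adding a large multiple of $\sigma e_i$ to $w$.

The $\epsilon$-net theorem (Blumer et al. 1989) states that, in a class of VC dimension $\nu$, all sets of probability greater than $\epsilon$ can be hit by $O(\nu\epsilon^{-1}\log(2/\epsilon))$ points. Halfspaces have VC dimension $q+1$. Hence some set $\mathsf H$ of $O(q)$ cube vertices meets every event (10). We take

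$$\mathsf X=\{0\}\cup\{\pm e_1,\dots,\pm e_q\}\cup\mathsf H.$$

Let $g=be_i+w$, with $w\perp e_i$, be a subgradient of an interpolant at $e_i$. Applying (2) and (9) with the origin gives $b\ge\mu(e_i)\ge1/4$. Applying them with a point of $\mathsf H$ in (10), for $\sigma=1$, gives $\|w\|\le2/a$.

If $z$ minimizes this interpolant and $z_i=\|z\|_\infty\ge1$, then

$$0\ge g^\top(z-e_i)\ge\frac{z_i-1}4-\frac{2\|z\|}a.$$

The case $z_i=-\|z\|_\infty$ is symmetric. We conclude that

$$\|z\|_\infty\le1+\frac8a\|z\|\qquad\text{for all }z\in\mathscr S_o. \tag{11}$$

Let $U\subseteq\mathscr S_o$ be a linear subspace, with orthogonal projection $P_U$. Scaling in (11) shows that $\|u\|_\infty\le8\|u\|/a$ on $U$. Thus $\|P_Ue_i\|\le8/a$ for each $i$, and

$$\dim U=\sum_i\|P_Ue_i\|^2\le\frac{64q}{a^2}. \tag{12}$$

If $\kappa\ge256d$, take $q=d$ and $a^2=\kappa/(2d)$. The condition number is at most $\kappa$, and (12) gives

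$$\dim U\le\frac{128d^2}\kappa\le\frac{d^2}{d+\underline\kappa},$$

which is the claimed bound on $R(\mathsf X)$. If moreover $\kappa\ge256d^2$, then $8\sqrt d/a\le1/\sqrt2$, and (11) shows that $\mathscr S_o$ is bounded.

If $\kappa<256d$, take $q=\lfloor\kappa/256\rfloor$ and $a^2=128$. Extend $\mu$ to $\Re^d$ by adding $\|x'\|^2/(2aq)$ in the remaining coordinates $x'$. The condition number is still at most $\kappa$. By restricting interpolants to $\Re^q$ and using (12), any linear subspace contained in $\mathscr S_o$ meets $\Re^q$ in dimension at most $q/2$. Its codimension is therefore at least $q/2\ge\underline\kappa$. □

## 8 CONCLUDING REMARKS

For every sufficiently well-conditioned objective, the best experiment with $K\le d^2/2$ solutions resolves about $\sqrt{2K}$ directions. This is also about the number of variables in which $K$ values can determine a full quadratic metamodel. Ill-conditioning can make screening easier, and Theorems 1 and 4 determine the extent up to logarithmic factors in $\kappa$. Whether those factors can be removed remains open.

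The results have several limits. The constant in Theorem 1 is large, so outside the quadratic case its content is asymptotic. The experiment in Theorem 3 uses knowledge of the objective and serves only to show sharpness. A surviving subspace says nothing about the fraction of the volume that is screened out. Theorem 2(b) concerns a fixed experimental set, and does not cover procedures whose confidence is averaged over a random one. Finally, the bound does not apply to procedures that use gradient estimators or a known modulus of strong convexity, which gives a reason to seek such information in high-dimensional problems.

## REFERENCES

Alon, N., S. Hoory, and N. Linial. 2002. "The Moore Bound for Irregular Graphs". *Graphs and Combinatorics* 18(1):53–57.

Althöfer, I., G. Das, D. Dobkin, D. Joseph, and J. Soares. 1993. "On Sparse Spanners of Weighted Graphs". *Discrete & Computational Geometry* 9:81–100.

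Bachoc, F., T. Cesari, and S. Gerchinovitz. 2021. "Instance-Dependent Bounds for Zeroth-order Lipschitz Optimization with Error Certificates". arXiv:2102.01977.

Bansal, N. 2019. "On a Generalization of Iterated and Randomized Rounding". In *Proceedings of the 51st ACM Symposium on Theory of Computing*.

Barvinok, A. I. 1995. "Problems of Distance Geometry and Convex Properties of Quadratic Maps". *Discrete & Computational Geometry* 13:189–202.

Blumer, A., A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. 1989. "Learnability and the Vapnik-Chervonenkis Dimension". *Journal of the ACM* 36(4):929–965.

Eckman, D. J., M. Plumlee, and B. L. Nelson. 2021. "Flat Chance! Using Stochastic Gradient Estimators to Assess Plausible Optimality for Convex Functions". In *Proceedings of the 2021 Winter Simulation Conference*.

Eckman, D. J., M. Plumlee, and B. L. Nelson. 2022. "Plausible Screening Using Functional Properties for Simulations with Large Solution Spaces". *Operations Research* 70(6):3473–3489.

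Johnson, W. B., and J. Lindenstrauss. 1984. "Extensions of Lipschitz Mappings into a Hilbert Space". *Contemporary Mathematics* 26:189–206.

Kerger, P. 2026. "Closing the Oracle-Complexity Gap in Derivative-Free Convex Optimization: A Near-Quadratic Lower Bound from Exact Function Values". arXiv:2607.13335.

Lovett, S., and R. Meka. 2015. "Constructive Discrepancy Minimization by Walking on the Edges". *SIAM Journal on Computing* 44(5):1573–1582.

Nesterov, Y. 2004. *Introductory Lectures on Convex Optimization: A Basic Course*. Boston: Kluwer.

Pataki, G. 1998. "On the Rank of Extreme Matrices in Semidefinite Programs and the Multiplicity of Optimal Eigenvalues". *Mathematics of Operations Research* 23(2):339–358.

Plumlee, M., and B. L. Nelson. 2018. "Plausible Optima". In *Proceedings of the 2018 Winter Simulation Conference*.

So, A. M.-C., Y. Ye, and J. Zhang. 2008. "A Unified Theorem on SDP Rank Reduction". *Mathematics of Operations Research* 33(4):910–920.

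Zhang, H., C. Zhang, Z. Qi, and Z. Lin. 2026. "Near-Optimal Lower Bounds for Randomized Algorithms in Exact Value Zeroth-Order Convex Optimization". arXiv:2607.16558.

Zhao, J., G. Keslin, D. J. Eckman, and B. L. Nelson. 2025. "Methods of Plausible Inference: The Definitive Cookbook". In *Proceedings of the 2025 Winter Simulation Conference*.
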